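# Universality of reduced Toeplitz matrices at generic frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reduced Toeplitz matrix is the restriction of a fixed stencil to a finite set of grid points. We consider real symmetric banded stencils with symbol $f-\sigma m$, where $m>0$ and $f/m$ is not a function of a single linear form, as in the discretization of the Helmholtz equation. For all but countably many $\sigma$ in the range of $f/m$, we prove that every real symmetric $n\times n$ matrix with entries in $[-1,1]$ is, up to an error $\varepsilon\le 1/n$, a Schur complement of such a matrix on $O(n^2\log(1/\varepsilon))$ points. Only the set of points is chosen, and its size is optimal up to a constant factor. For the five-point stencil, the result holds for every $\sigma\in(0,8)$ that is not an algebraic integer.

It follows that a solver of cost $N^\alpha$ on all domains with $N$ points, for just one of these stencils, solves every dense system at cost $n^{2\alpha}$. For a three-dimensional stencil, it also solves every system with boundedly many nonzero entries per row and column at cost $n^{3\alpha/2}$. Costs are counted in real arithmetic, up to factors polylogarithmic in size, conditioning and accuracy.

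---

When a differential equation with constant coefficients and Dirichlet conditions is discretized on a uniform grid, the resulting matrix is determined by two objects. One is the stencil, encoded in a symbol $g(\theta)=\sum_s g_se^{\mathrm i s\cdot\theta}$. The other is the set $\Lambda\subset\mathbb Z^d$ of grid points inside the domain. The matrix is

$$T_\Lambda(g)=[g_{x-y}]_{x,y\in\Lambda}.$$

The theory of generalized locally Toeplitz (GLT) sequences [9] describes the asymptotic spectrum of these matrices when $\Lambda$ is a cube. Barbarino's theory of reduced GLT sequences [5] does the same on any Peano-Jordan measurable domain. For a real symbol with constant coefficients, it shows that the eigenvalue distribution does not depend on the domain at all.

The stated purpose of this analysis is the design of solvers. One would like the symbol to lead to a fast method on every domain, just as it gives the spectral distribution on every domain. For the discrete Laplacian a nearly linear method does exist on all sets $\Lambda$ [17]. For indefinite symbols, a general tool in the plane is nested dissection [10, 14, 2]. It costs $|\Lambda|^{\omega/2+o(1)}$ operations, where $\omega$ is the exponent of matrix multiplication. The matrices $T_\Lambda(g)$ have only a few distinct entries, so it is natural to ask whether this structure allows something better.

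We show that the domain alone can encode an arbitrary matrix. Let $g=f-\sigma m$, where $f$ and $m$ are real symmetric banded stencils, $m>0$, and $f/m$ is not a function of a single linear form. For the Helmholtz equation with wave number $k_0$ and mesh size $h$, these are the stiffness and mass symbols, and $\sigma=(k_0h)^2$. Suppose that $\sigma$ lies inside the range of $f/m$ and avoids a countable set. Then every real symmetric matrix with entries in $[-1,1]$ is approximately a Schur complement of some $T_\Lambda(g)$, at the price of a constant number of grid points for each binary digit of each entry (Theorem 4.2).

For these symbols, improving the exponent of nested dissection on all planar domains would therefore solve dense systems faster than matrices can be multiplied. In three dimensions, any exponent below $4/3$ would solve all bounded-degree sparse systems in subquadratic time. To our knowledge, the best bound for the latter problem is quadratic; see [11]. These are worst-case statements, for a fixed number of points per wavelength and for domains with features at the scale of the grid. They are compatible with linear complexity at a fixed wave number, as in [3].

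The classical negative results on multilevel Toeplitz systems concern particular families of preconditioners [16]. Reductions from general systems to structured ones were developed by Kyng and Zhang [13], for classes in which the graph and the weights can be chosen. Milton and Seppecher [15] realize arbitrary response matrices at a given frequency by networks with freely chosen components. Childs [8] obtains universal quantum computation from scattering on unweighted graphs. The closest recent work that we know is that of Augenstein [4], who realizes sparse linear systems through Maxwell's equations and draws a similar consequence for worst-case solvers. In our setting the stencil is general and given in advance, and there is no continuous parameter to adjust. Both the variety of the entries and their precision must come from deleting grid points.

The paper is organized as follows. Section 1 fixes the notation and recalls some known facts. Section 2 shows that finite pieces of a suitable cylinder produce a dense set of responses. In Section 3 we select finitely many of these pieces and combine them into exponentially accurate elements and long connections. Section 4 contains the main theorem, its optimality and its consequences for solvers. Sections 5 and 6 apply it to finite differences and finite elements, and Section 7 lists some open questions.

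## 1 Reduced Toeplitz Matrices

### 1.1 Stencils and Domains

A *stencil* is a trigonometric polynomial $g$ in $d$ variables with $g_s=g_{-s}\in\mathbb R$. We put $\mathcal S=\{s\ne0: g_s\neq0\}$, and call the dimension $r$ of the span of $\mathcal S$ the *rank* of $g$. Two points $x,y$ are *adjacent*, with *weight* $g_{x-y}$, if $x-y\in\mathcal S$.

We write $T_\Lambda$ for $T_\Lambda(g)$, $\|\cdot\|$ for the spectral norm, and $\operatorname{neg}$ for the number of negative eigenvalues. The extended line is $\widehat{\mathbb R}=\mathbb R\cup\{\infty\}$. Constants $C$ depend only on $g$ unless otherwise stated. Costs are counted in arithmetic operations and comparisons on real numbers, and an algorithm may use finitely many constants depending on $g$.

### 1.2 Schur Complements and Symbols

Let $\Lambda_0\subset\Lambda$ and suppose that $T_{\Lambda\setminus\Lambda_0}$ is invertible. We denote by $\operatorname{Sch}(\Lambda,\Lambda_0)$ the Schur complement obtained by eliminating $\Lambda\setminus\Lambda_0$. If $\Gamma$ is a finite set with a root $q\in\Gamma$, its *response* is

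$$\rho(\Gamma)=\frac{\det T_{\Gamma\setminus\{q\}}}{\det T_\Gamma},$$

which equals $(T_\Gamma^{-1})_{qq}$ when $T_\Gamma$ is invertible. We use the following standard facts.

**S1.** Elimination can be performed in stages. Determinants multiply and the numbers of negative eigenvalues add. If $S=\operatorname{Sch}(\Lambda,\Lambda_0)$ is invertible, then $S^{-1}$ is the $\Lambda_0$ block of $T_\Lambda^{-1}$, and
$$\|T_\Lambda^{-1}\|\le C\,(1+\|T_{\Lambda\setminus\Lambda_0}^{-1}\|)^2\,(1+\|S^{-1}\|).$$

**S2.** Since $\|T_\Gamma\|\le\|g\|_\infty$, we have $\|T_\Gamma^{-1}\|\le C^{|\Gamma|}/|\det T_\Gamma|$.

**S3.** Let $\Gamma,\Gamma'$ be disjoint rooted sets with no adjacency between them, and let $T_{\Gamma'}$ be invertible. Join them by a new root adjacent only to their roots, with weights $w,w'$. Then the pair $(D,D')=(\det T_\Gamma,\det T_{\Gamma\setminus\{q\}})$ is replaced by
$$\det T_{\Gamma'}\cdot\big((g_0-w'^2\rho(\Gamma'))D-w^2D',\ D\big).$$
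We allow $\Gamma'=\emptyset$, with determinant $1$ and response $0$. This linear map is invertible, so it acts on responses as a Möbius transformation.

**S4.** Eliminating the interior of an induced path, when it is invertible, gives a nonzero coupling between the endpoints. Indeed, the corner cofactor of a tridiagonal matrix is, up to sign, the product of the weights.

**T1** (Szegő theorem [18]). Let $F$ be a Hermitian $p\times p$ matrix-valued trigonometric polynomial in any number of variables, with $\det F\ne0$ a.e. Consider its Toeplitz matrices on growing cubes. The proportions of their negative and of their nonpositive eigenvalues both tend to the mean value of $\operatorname{neg}(F)/p$.

### 1.3 Universal Stencils

A stencil of rank $r\ge2$ is called *universal* if the following holds. Given $n\ge2$, $0<\varepsilon\le1/n$ and a real symmetric $n\times n$ matrix $M$ with $|M_{ij}|\le1$, one can construct a finite set $\Lambda\subset\mathbb Z^d$ and an ordered set $\Lambda_0\subset\Lambda$ of $n$ points with these properties.

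**U1.** $\|\operatorname{Sch}(\Lambda,\Lambda_0)-M\|\le\varepsilon$ and $\|T_{\Lambda\setminus\Lambda_0}^{-1}\|\le\varepsilon^{-C}$.

**U2.** The size of $\Lambda$ and the cost of the construction are at most $Cn^2\log(1/\varepsilon)$.

**U3.** If $M$ has at most $\Delta\ge 1$ nonzero entries per row, then U1 can also be achieved with size and cost at most $C\Delta\, n^{r/(r-1)}\log(1/\varepsilon)$.

A universal stencil must change sign, since otherwise all its Schur complements are semidefinite.

## 2 Responses of Cylinders

### 2.1 Frames and Teeth

Let $g$ have rank $r\geq2$. Choose $a_1,\dots,a_r\in\mathcal S$ spanning a parallelepiped of maximal $r$-dimensional volume. The volume is convex in each argument, so the $a_i$ can be taken to be vertices of the convex hull of $\mathcal S$. Maximality has two consequences.

- By Cramer's rule, every $s\in\mathcal S$ has coordinates in $[-1,1]$ in this basis.
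- For $i\ne j$, the vectors $a_i+a_j$ and $a_i-a_j$ are not both in $\mathcal S$, since they would double the volume.

Since $a_1$ is a vertex, we can fix a linear functional $\ell$, injective on $\mathbb Z^d$, such that $\ell(a_1)>\ell(s)$ for all other $s\in\mathcal S$. A *tooth* is a finite set on which $\ell$ attains its maximum at $0$, and this point is its root.

The constructions of Sections 3 and 4 need two hypotheses.

**H1.** $T_\Gamma$ is invertible for every finite $\Gamma$.

**H2.** There are a nonzero $v\in\mathbb Z^d$, parallel to none of the $a_i$, and a family of teeth lying within a fixed distance of the ray $-\mathbb R_+v$, whose responses are dense in $\mathbb R$.

In the rest of this section, $f$ and $m$ are stencils, $m>0$, and $f/m$ is not a function of a single form $k\cdot\theta$ with $k\in\mathbb Z^d$. Let $\mathbb F$ be the countable field generated by their coefficients. We take $g=f-\sigma m$, where

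$$\min f/m<\sigma<\max f/m,\qquad \sigma\text{ is transcendental over }\mathbb F. \tag{1}$$

No coefficient cancels in $f-\sigma m$, so $r\ge2$. Hypothesis H1 holds because $\det T_\Gamma(f-zm)$ is a nonzero element of $\mathbb F[z]$. Our aim is to prove H2.

### 2.2 Propagating Directions

**Lemma 2.1.** *There is a primitive vector $v\in\mathbb Z^d$, parallel to none of the $a_i$, such that the measure of $\{g<0\}$ in the slice $\{v\cdot\theta=t\}$ of the torus is not a.e. constant in $t$.*

*Proof.* Suppose the contrary, and let $\chi$ be the characteristic function of $\{g<0\}$. Its Fourier coefficients then vanish outside the lines $\mathbb Ra_i$. Hence $\chi=\sum_i\chi_i(b_i\cdot\theta)$ a.e., where $b_i$ is primitive and parallel to $a_i$.

The summands are independent random variables on the torus, and $\chi$ takes exactly two values. So exactly one summand is nonconstant. After a unimodular change of coordinates, $\chi$ depends only on $\theta_1$.

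The closed sets $\{t:g(t,\cdot)\ge0\}$ and $\{t:g(t,\cdot)\le0\}$ are then nonempty and cover the circle. They must meet, so $g(t_0,\cdot)\equiv0$ for some $t_0$.

Let $f^{(k)}(\theta_1)$ and $m^{(k)}(\theta_1)$ be the Fourier coefficients of $f$ and $m$ in the remaining variables, and note that $m^{(0)}>0$. All the trigonometric polynomials $f^{(k)}m^{(0)}-f^{(0)}m^{(k)}$ vanish at $t_0$. One of them is nonzero, because $f/m$ is not a function of $\theta_1$. Therefore $e^{\mathrm it_0}$ is algebraic over $\mathbb F$, and so is $\sigma=f^{(0)}(t_0)/m^{(0)}(t_0)$. This contradicts (1). ∎

Choose the sign of $v$ so that $\ell(v)>0$, and use unimodular coordinates in which $v=e_1$. Consider the cylinder $\mathbb Z\times\{1,\dots,W\}^{d-1}$, and list its points as $(x_n)_{n\in\mathbb Z}$ by increasing value of $\ell$. Then $x_{n+p}=x_n+v$ with $p=W^{d-1}$. Put

$$J_n(z)=T_{\{x_1,\dots,x_n\}}(f-zm),\qquad D_n(z)=\det J_n(z),\qquad \rho_n(z)=\frac{D_{n-1}(z)}{D_n(z)}.$$

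The $J_n(z)$ are the leading sections of a banded matrix of period $p$. The set $\{x_1,\dots,x_n\}-x_n$ is a tooth with response $\rho_n(\sigma)$, and it lies within a fixed distance of $-\mathbb R_+v$.

**Lemma 2.2.** *If $W$ is large enough, there is a function $\nu$, strictly increasing near $\sigma$, such that $\operatorname{neg}(J_n(z))/n\to\nu(z)$ for all but finitely many real $z$.*

*Proof.* Let $F(t)$ and $G(t)$ be the Toeplitz matrices of $f(t,\cdot)$ and $m(t,\cdot)$ on $\{1,\dots,W\}^{d-1}$. The eigenvalues $\lambda_1(t)\le\dots\le\lambda_p(t)$ of this definite pencil are continuous in $t$.

The set $\{x_1,\dots,x_n\}$ differs from a box by a bounded number of points. By interlacing and T1, the limit exists whenever $\det(F(t)-zG(t))\not\equiv0$, and it equals

$$\nu(z)=\frac1{2\pi p}\int_{-\pi}^{\pi}\#\{j:\lambda_j(t)<z\}\,dt .$$

By Lemma 2.1 there are two slices $t,t'$ on which $g\ne0$ a.e., such that $\{g<0\}$ has larger measure in the first. Applying T1 in the transversal variables gives, for large $W$,

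$$\#\{j:\lambda_j(t)<\sigma\}>\#\{j:\lambda_j(t')\le\sigma\}.$$

Thus $\lambda_j(t)<\sigma<\lambda_j(t')$ for some $j$. By the continuity of $\lambda_j$, the function $\nu$ is strictly increasing near $\sigma$. ∎

### 2.3 Distribution of the Responses

We fix such a $W$. The second step of the next proof adapts the value distribution method of Breimesser and Pearson [7], which gives information at almost every $z$. The other two steps transfer this information to the given $\sigma$.

**Theorem 2.1.** *Under assumption (1), the numbers $\rho_n(\sigma)$ are dense in $\mathbb R$. In particular, H2 holds.*

*Proof.* *Step 1: limit distributions exist.* Expand $D_n$ one row at a time. Since the matrix is banded, the remaining choices and their signs depend only on which columns have been used in a window of fixed length. By periodicity, $D_{j+pL}$ is a fixed linear combination of the entries of the $L$-th power of a matrix over $\mathbb F[z]$. For large $L$, it follows that

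$$D_{j+pL}(z)=\sum_h c_{jh}(z,L)\,\mu_h(z)^L,\qquad j=0,\dots,p.$$

Here the $\mu_h$ are distinct nonzero functions algebraic over $\mathbb F(z)$. The $c_{jh}$ are polynomials in $L$ whose coefficients are also algebraic over $\mathbb F(z)$.

The zeros and singularities of a nonzero function of this kind are algebraic over $\mathbb F$. On a real interval, the same applies to functions formed from these by sums, products, quotients, conjugates and moduli. Take a small real interval $U$ around $\sigma$, and let $U'$ be the set of its points that are transcendental over $\mathbb F$. Then the order relations among the $|\mu_h|$ and the degrees of the $c_{jh}$ are constant on $U$. Moreover, the phases $\zeta(z)=(\mu_h(z)/|\mu_h(z)|)_h$ satisfy the same multiplicative relations at all $z\in U'$.

By the Kronecker-Weyl theorem, the powers $\zeta(z)^L$ are equidistributed in a closed subgroup $\mathbb T$ of a torus, and $\mathbb T$ does not depend on $z\in U'$. Replacing $p$ by a multiple and merging equal terms, we may assume that $\mathbb T$ is connected. Since $D_n\neq0$ on $U'$, we can collect the dominant terms and write

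$$D_{j+pL}(z)=R_j(z)^LL^{e_j}\big(\Phi_j(z,\zeta(z)^L)+o(1)\big),\qquad z\in U'.$$

Here $R_j>0$, and $\Phi_j(z,\cdot)$ is a nontrivial combination of distinct characters of $\mathbb T$. Its coefficients are algebraic over $\mathbb F(z)$, and its zero set in $\mathbb T$ has measure zero.

Hence, for $1\le j\le p$ and $z\in U'$, the sequence $(\rho_{j+pL}(z))_L$ has a limit distribution $\eta_j^z$ on $\widehat{\mathbb R}$. For each $j$, one of two alternatives holds on the whole of $U'$.

- If $(R_{j-1},e_{j-1})\ne(R_j,e_j)$, then $\eta_j^z$ is a point mass at $0$ or $\infty$.
- Otherwise, $\eta_j^z$ is the law of $\Phi_{j-1}(z,\cdot)/\Phi_j(z,\cdot)$ under the Haar measure. It has no mass at $0$ or $\infty$, and by dominated convergence it is weakly continuous in $z\in U'$.

*Step 2: they are Cauchy distributions or point masses.* For $\operatorname{Im}z>0$ we have $\operatorname{Im}\rho_n(z)>0$ and

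$$\|J_n(z)^{-1}\|\le(\operatorname{Im}z\cdot\min m)^{-1}.$$

After a translation, the matrices $J_{j+pL}(z)$ are growing sections of the operator on $\{x_n:n\le j\}$, whose inverse obeys the same bound. Their inverses therefore converge strongly. So $\rho_{j+pL}(z)$ tends to an analytic self-map $\rho^{(j)}(z)$ of the upper half-plane. Such a map has finite, nonzero boundary values a.e.

Let $\varphi\in C(\widehat{\mathbb R})$, and let $\widetilde\varphi$ be its harmonic extension. The bounded harmonic function $\widetilde\varphi\circ\rho_n$ is the Poisson integral of $\varphi\circ\rho_n$. The Poisson kernels span a dense subspace of $L^1(\mathbb R)$, so

$$\varphi(\rho_{j+pL}(z))\longrightarrow\widetilde\varphi\big(\rho^{(j)}(z+\mathrm i0)\big)\quad\text{weakly}^*\text{ in }L^\infty(\mathbb R).$$

Take Cesàro means in $L$, and let $\varphi$ run over a countable dense set. We find that, for a.e. $z\in U$, the measure $\eta_j^z$ is the harmonic measure of the point $\rho^{(j)}(z+\mathrm i0)$. This is a Cauchy distribution if the point is not real, and a point mass if it is real.

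The first alternative of Step 1 is thus excluded. The harmonic measures of the points of the closed half-plane, including $\infty$, form a compact family. By continuity, each $\eta_j^\sigma$ belongs to this family.

*Step 3: one of them is not a point mass.* Suppose that all the $\eta_j^\sigma$ are point masses. Then $\Phi_{j-1}(\sigma,\cdot)$ and $\Phi_j(\sigma,\cdot)$ are proportional for every $j$. The $2\times2$ minors of their coefficient vectors vanish at $\sigma$, hence on all of $U$. So every $\eta_j^z$ with $z\in U'$ is a point mass at a nonzero real number.

By S1, $\operatorname{neg}(J_n(z))$ is the number of negative terms among $\rho_1(z),\dots,\rho_n(z)$. Consequently

$$p\,\nu(z)=\sum_{j=1}^p\eta_j^z\big((-\infty,0)\big)\in\mathbb Z\qquad\text{for a.e. }z\in U,$$

which contradicts Lemma 2.2. Some $\eta_j^\sigma$ is therefore a Cauchy distribution, and it has full support. ∎

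## 3 Thin Domains

In this section $g$ is any stencil of rank $r\ge2$ satisfying H1 and H2. Hypothesis H2 gives no rate of approximation, so we will keep only finitely many teeth and obtain precision by combining them.

### 3.1 Drawings

We identify the lattice $\mathbb Za_1+\dots+\mathbb Za_r$ with $\mathbb Z^r$. Nearest neighbours are adjacent, and points at distance at least $2$ in the maximum norm are not.

A *drawing* is a graph with vertices in $10\mathbb Z^r$ whose edges are segments parallel to the axes, meeting only at common endpoints. We require that each vertex has at most three edges, lying in one coordinate plane.

**Lemma 3.1.** *The set of lattice points of a drawing can be modified within distance $2$ of its vertices so that it induces a subdivision of the drawing. The vertices are kept, and the modification at a vertex depends only on the directions of its edges. Nothing is changed at a vertex of degree one.*

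*Proof.* Unwanted adjacencies can occur only between two perpendicular edges at a common vertex, through a diagonal of their plane. By Section 2.1, at most one of the two diagonal directions is in $\mathcal S$.

After renaming and reflecting the axes, we may assume that the edges have directions among $(1,0),(0,1),(-1,0)$ and that the diagonal is $\pm(1,1)$. The only possible unwanted pair is then $(-1,0),(0,1)$. If it occurs, replace $(-1,0)$ by the two points $(-1,-1)$ and $(-2,-1)$. The left edge becomes the induced path
$$(0,0),\ (-1,-1),\ (-2,-1),\ (-2,0),\ (-3,0),\dots$$
and it is joined to the other edges only through the origin. ∎

Drawings will always be understood with this modification.

Suppose that $x$ is a vertex of degree one whose edge leaves in the direction $a_1$, and let $\Gamma$ be a tooth. For $y\in\Gamma$ and $j\ge1$ we have $\ell(ja_1-y)\ge\ell(a_1)>0$, and the first inequality is strict unless $j=1$ and $y=0$. So $x+\Gamma$ is disjoint from the points $x+ja_1$, and the only adjacency between the two sets is the pair $x,x+a_1$. This is how teeth will be attached.

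### 3.2 Strings

Fix a direction $i$. Put $i'=2$ if $i=1$, and $i'=1$ otherwise. The plane spanned by $a_i$ and $a_{i'}$ contains $a_1$, and we call $b$ its other basis vector.

A *hook* is a path in this plane, made of segments parallel to the axes, that leaves the axis $\mathbb Ra_i$ at the origin and reaches its endpoint $x$ in the direction $-a_1$. We require that the ray $x-\mathbb R_+v$ avoids the axis and meets the hook only at $x$.

Hooks exist. If $v$ lies in the plane, write $-v=\alpha a_1+\beta b$. Then $\alpha\beta\ne0$, and we may assume $\beta>0$ by changing the sign of $b$. We take

- $0\to b\to b-a_1$, if $i=1$;
- $0\to-a_1$, if $i\ne1$ and $\alpha<0$;
- $0\to2a_1\to2a_1+b\to a_1+b$, if $i\ne1$ and $\alpha>0$.

If $v$ is not in the plane, the first choice works for $i=1$ and the second for $i\ne1$.

Dilate the hook by a large multiple of $10$. The ray is then far from the axis and from every segment of the hook except the last. Thus any tooth from H2 can be attached at $x$ without further adjacencies. Since $v$ is not parallel to $a_i$, the translates of hook and ray by multiples of $Pa_i$ are far from each other when $P\in10\mathbb Z$ is large.

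A *string* is a portion of the axis with hooks at consecutive multiples of $P$, each carrying a tooth from H2. The points where the hooks meet the axis are the *branch points*. The path strictly between two consecutive branch points is a *stretch*.

By H1 we can eliminate the stretches and the hooks with their teeth. What remains is a tridiagonal matrix on the branch points, with a constant off-diagonal entry $c\neq0$ by S4. At a branch point with tooth $\Gamma$ and a stretch on each side, write the diagonal entry as $|c|\,\xi(\Gamma)$. By S3, $\xi(\Gamma)$ is a Möbius function of $\rho(\Gamma)$, so these numbers are dense in $\mathbb R$.

For each direction $i$ we can therefore fix a *finite* set of teeth such that

$$[-3,3]\subset\bigcup_\Gamma\Big(\xi(\Gamma)-\frac12,\ \xi(\Gamma)-\frac13\Big). \tag{2}$$

From now on only these teeth are used. In particular, every hook with its tooth lies within a fixed distance $w_0$ of its branch point.

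### 3.3 Combs and Wires

A *comb of length $k$* consists of $k$ consecutive branch points of a string, each with its hook, its tooth and the following stretch, together with a fixed path joined to the first branch point. This path is the *handle*, and its free end is the root of the comb.

The next lemma obtains exponential precision from contractions whose images cover an interval. This device was used by Bezáková, Galanis, Goldberg and Štefankovič [6] for the independence polynomial.

**Lemma 3.2.** *Fix a handle and a number $B$. For all large $k$ and all $y\in[-B,B]$, one can find in $O(k)$ operations a comb $\Gamma$ of length $k$ such that*
$$|\rho(\Gamma)-y|\le C4^{-k},\qquad|\det T_\Gamma|\ge C^{-k}.$$
*The constants may depend on the handle and on $B$.*

*Proof.* Let $\xi_1,\dots,\xi_k$ be the values of the teeth. Define $t_k=\xi_k$ and $t_j=\xi_j-1/t_{j+1}$ in $\widehat{\mathbb R}$. By S3, $\rho(\Gamma)$ is a fixed Möbius function of $t_1$. Möbius maps are Lipschitz in the chordal metric, so it suffices to approximate any $y_1\in\widehat{\mathbb R}$ by $t_1$ with chordal error $C4^{-k}$.

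Suppose first that $|y_1|\le3$. By (2) we can choose the teeth one after another so that
$$y_j=\xi_j-1/y_{j+1},\qquad y_{j+1}\in(2,3).$$
Then $0<t_k-y_k<1/2$. By backward induction,

$$0<t_j-y_j=\frac1{y_{j+1}}-\frac1{t_{j+1}}\le\frac{t_{j+1}-y_{j+1}}4 .$$

If $|y_1|>3$ or $y_1=\infty$, take $\xi_1\in(1/3,1/2)$, which is possible because (2) covers $0$. Then $y_2=1/(\xi_1-y_1)$ lies in $[-1,1]$, and we apply the first case to $y_2$.

Finally, the pair $(D,D')$ of the comb is obtained from $(1,0)$ by $O(k)$ maps of the type S3. These maps are invertible and belong to a finite set, so $|D|+|D'|\ge C^{-k}$. For large $k$ we have $|D'|\le(B+1)|D|$, and the determinant bound follows. ∎

Combs need room, so the points that they act on must be far apart. A plain path between such points may give an exponentially small coupling, and we use a resonant string instead.

A *wire of length $L$* is a string with $L$ branch points, all carrying the same tooth with $\xi\in(1/3,1/2)$, continued at both ends by fixed paths. Its two ends are joined to two further points $q,q'$, which are not part of the wire.

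**Lemma 3.3.** *Fix finitely many choices of the end paths. There is a set of lengths $L$ with bounded gaps for which every such wire $\Gamma$ has the following properties. First, $|\det T_\Gamma|\ge C^{-L}$. Second, eliminating $\Gamma$ adds to the block of $q,q'$ a matrix of norm at most $C$, whose off-diagonal entry has modulus at least $1/C$.*

*Proof.* Write $\xi=2\cos\alpha$ and $U_j=\sin((j+1)\alpha)/\sin\alpha$. Eliminate everything in the wire except the branch points. We obtain $|c|A_L$, where $A_L$ is tridiagonal with off-diagonal entries $\pm1$. Its diagonal entries equal $\xi$, apart from fixed corrections $\beta,\beta'$ to the first and the last. The points $q,q'$ are coupled to the first and last branch points with fixed nonzero weights. We have

$$\det A_L=U_L+(\beta+\beta')U_{L-1}+\beta\beta'U_{L-2}.$$

This is a continuous function of $L\alpha$ modulo $2\pi$, and by H1 it is nonzero for $L=2$. It is therefore bounded away from zero, for all the choices of end paths, whenever $(L-2)\alpha$ is close enough to $2\pi\mathbb Z$. These lengths have bounded gaps.

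The $(1,1)$ and $(L,L)$ cofactors of $A_L$ are bounded, since the $U_j$ are. The $(1,L)$ cofactor is $\pm1$. The claims follow from Cramer's rule and S1. ∎

## 4 Universality

### 4.1 Networks

Fix $\tau\ge1$. A *network* is a real symmetric matrix $K$ indexed by a finite set $V\subset\mathbb Z^r$, with the following properties.

- Its diagonal entries lie in $[-1,1]$.
- Its nonzero off-diagonal entries equal $\pm\tau$ and join nearest neighbours.
- Each point has between one and three edges, lying in one coordinate plane.

**Lemma 4.1.** *Assume H1 and H2. There is $\tau\geq 1$ such that, for every network $K$ and all large $k$, one can construct a set $\Lambda$ containing a copy of $V$ with*
$$\|\operatorname{Sch}(\Lambda,V)-K\|\le C4^{-k},\qquad\|T_{\Lambda\setminus V}^{-1}\|\le C^k.$$
*The size of $\Lambda$ and the cost are $O(k|V|)$, and $T_{\Lambda\setminus V}$ is block diagonal with blocks of size $O(k)$.*

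*Proof.* *Step 1: layout.* Complete $a_1,\dots,a_r$ to a basis of $\mathbb R^d$ and use the resulting coordinates. Fix $H\in10\mathbb Z$, large compared with $w_0$ and with the range of the stencil. For each direction $i$, take a length $L_i\in[k+1,k+C]$ from Lemma 3.3 and set $X_i=9H+(L_i-1)P$.

Place $u\in V$ at $(X_1u_1,\dots,X_ru_r)$ and draw each edge as a straight segment. On the edge from $u$ to $u'=u+e_i$, measure positions from $u$ and do the following.

- Mark points $q_1,q_2,q_3$ at positions $5H,6H,7H$.
- Insert a wire between $q_3$ and $u'$, with branch points from $8H$ to $X_i-H$.
- From $q_j$, draw a handle that runs for a length $(4-j)H$ in the direction $a_{i'}$ and then turns in the direction $a_i$. From position $8H$ on, continue it as a comb of length $k$.

By Lemma 3.1, only finitely many shapes of handles and end paths occur, and they do not depend on $k$.

The four strings of an edge have axes at least $H$ apart. Relative to $u$, everything added to the segment has its $i$-th coordinate in $[4H,X_i-3H/4]$ and its other coordinates in $[-H/4,13H/4]$. These regions are at distance at least $H/2$ from each other and from all the other segments. Hence no unintended adjacency occurs.

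*Step 2: tuning.* Eliminate the wires and the paths between $u,q_1,q_2,q_3$. Each edge becomes a path $u,q_1,q_2,q_3,u'$ with couplings $c_0,c_1,c_2,c_3$. Their moduli lie in $[1/C,C]$, and all diagonal entries are bounded. These bounds do not depend on $\tau$. Let $\delta_u$ be the diagonal entry at $u$.

By Lemma 3.2, the combs let us give the diagonal entries at $q_1,q_2,q_3$ any bounded values $z_1,z_2,z_3$, with error $O(4^{-k})$. Let $J$ be the tridiagonal block on these three points. Eliminating all the blocks $J$ yields exactly $K$, provided that the entries $(1,1)$, $(3,3)$ and $(1,3)$ of each $J^{-1}$ are

$$\alpha=\frac{\delta_u-K_{uu}}{c_0^2\deg u},\qquad\beta=\frac{\delta_{u'}-K_{u'u'}}{c_3^2\deg u'},\qquad\gamma=-\frac{K_{uu'}}{c_0c_3}.$$

Fix $\tau$ so large that $\gamma^2-\alpha\beta\ge1$ in all cases, and put

$$D=\frac{c_1c_2}\gamma,\qquad z_2=D(\alpha\beta-\gamma^2),\qquad z_1=\frac{\beta D+c_1^2}{z_2},\qquad z_3=\frac{\alpha D+c_2^2}{z_2}.$$

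Then
$$z_2\det J=(z_1z_2-c_1^2)(z_2z_3-c_2^2)-c_1^2c_2^2=D^2(\alpha\beta-\gamma^2),$$
so $\det J=D$. Cramer's rule now gives the three required entries.

The $z_j$ are bounded and $|D|$ is bounded below. The errors of the combs therefore change each entry of the final matrix by $O(4^{-k})$. Each row has at most four nonzero entries, so the same bound holds in norm.

*Step 3: conditioning.* The matrix $T_{\Lambda\setminus V}$ has one block of size $O(k)$ for each edge. The determinant of a block is the product of those of three fixed paths, one wire, three combs and the perturbed $J$. Its modulus is at least $C^{-k}$, and S2 concludes the proof. ∎

We now write an arbitrary matrix as a Schur complement of a network. We use the standard exchange of two variables by three additions. The exponent $r/(r-1)$ is the usual one for wiring problems, and for $r=3$ it goes back to Kolmogorov and Barzdin [12].

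**Lemma 4.2.** *Every real symmetric $n\times n$ matrix $M$ with $|M_{ij}|\le1$ is the Schur complement of a network $K$ onto $n$ of its points. The eliminated block $K_0$ satisfies $\|K_0^{-1}\|\le C|V|^2$, and exactly half of its eigenvalues are negative. The size of $V$ and the cost of the construction are $O(n^2)$. If $M$ has at most $\Delta$ nonzero entries per row, they can instead be taken $O(\Delta n^{r/(r-1)})$.*

*Proof.* *Step 1: a schedule of exchanges.* Place $n$ tokens on distinct sites of a box $Y\subset\mathbb Z^{r-1}$. A *round* exchanges the contents of some disjoint pairs of neighbouring sites. We want $R\ge1$ rounds during which tokens $i\ne j$ are exchanged with each other whenever $M_{ij}\ne0$.

In general, let $Y$ be a line of $n$ sites. Odd-even transposition sorting reverses their order in $n$ rounds, and it exchanges every pair.

In the sparse case, let $Y$ be a cube whose side $q$ is the least power of two with $q^{r-1}\ge n$. Any permutation of $Y$ is a product of $O(q)$ rounds [1]. These rounds can be found at cost $O(q|Y|)$ by the usual three-phase routing. It consists of sorting along lines and of edge-colouring $q$-regular bipartite multigraphs, which is done by repeated Euler tours.

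Split the graph of $M$ greedily into at most $2\Delta$ matchings. For each matching, bring its pairs to neighbouring sites and exchange them. This gives $R=O(\Delta q)$.

*Step 2: the equations.* Call a site even or odd according to the sum of its coordinates. Above an even site $y$ take the points $(y,j)$ with $0\le j\le4R$. Above an odd site take those with $1\le j\le4R+1$.

The even points of $\mathbb Z^r$ carry variables $u(y,j)$, and the odd points carry equations. The first variable above the initial site of token $i$ is called $x_i$. The first variables above empty sites are set to zero and their points are deleted. The remaining points form $V$.

Suppose that round $t\in\{0,\dots,R-1\}$ exchanges an even site $y$ with an odd site $y'$. At the points $(y,4t+1)$, $(y',4t+2)$ and $(y,4t+3)$ we put, respectively, the equations

$$\begin{aligned}
u(y,4t+2)&=u(y,4t)-u(y',4t+1),\\
u(y',4t+3)&=u(y',4t+1)+u(y,4t+2),\\
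u(y,4t+4)&=u(y',4t+3)-u(y,4t+2).
\end{aligned}\tag{3}$$

Every other odd point $(y,j)$ carries the equation $u(y,j+1)=u(y,j-1)$.

If the inputs of (3) are $x_i$ and $x_j$, its left-hand sides are $x_i-x_j$, $x_i$ and $x_j$. So the values follow the tokens. Each equation involves only nearest neighbours. Each point has at most two edges in the last direction and at most one other edge.

Write the equations as $B_0x+Bu=0$, where $u$ collects all variables other than the $x_i$. The matrix $B$ is square and unit triangular. A unit residual in one equation changes at most two of the transported values by one unit. Hence the entries of $B^{-1}$ are bounded by $2$, and $\|B^{-1}\|\le2|V|$.

*Step 3: the matrix.* Give $x_i$ the diagonal weight $M_{ii}$. For each pair $i<j$ with $M_{ij}\ne0$, select one exchange of these two tokens. Give the three left-hand sides of (3) the weights $-M_{ij},M_{ij},M_{ij}$, so that together they contribute $2M_{ij}x_ix_j$. All other weights are zero.

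Let $Q_0$ and $Q$ be the diagonal matrices of the weights of $x$ and $u$, and set

$$K=\begin{pmatrix}Q_0&0&\tau B_0^T\\0&Q&\tau B^T\\\tau B_0&\tau B&0\end{pmatrix},\qquad K_0=\begin{pmatrix}Q&\tau B^T\\\tau B&0\end{pmatrix}.$$

Then $K$ is a network, and

$$K_0^{-1}=\begin{pmatrix}0&\tau^{-1}B^{-1}\\\tau^{-1}B^{-T}&-\tau^{-2}B^{-T}QB^{-1}\end{pmatrix}$$

has norm at most $C|V|^2$. The Schur complement is the form $x^TQ_0x+u^TQu$ evaluated at $u=-B^{-1}B_0x$, which equals $x^TMx$. Finally, $K_0$ is nonsingular and its form vanishes on a subspace of half dimension, so half of its eigenvalues are negative. ∎

### 4.2 The Main Theorem

**Theorem 4.1.** *A stencil $g$ of rank $r\ge2$ satisfying H1 and H2 is universal. So is every stencil with the same set $\mathcal S$ whose coefficients are close enough to those of $g$.*

*Proof.* Take $\tau$ from Lemma 4.1. Apply Lemma 4.2 to $M$, and then Lemma 4.1 to the resulting network. Let $\Lambda_0$ consist of the points carrying $x_1,\dots,x_n$. We have $\operatorname{Sch}(\Lambda,V)=K+E$ with $\|E\|\le C4^{-k}$.

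If $4^{-k}|V|^2$ is small enough, the perturbed block $K_0$ still has an inverse of norm at most $C|V|^2$. The resolvent identity and S1 then give

$$\|\operatorname{Sch}(\Lambda,\Lambda_0)-M\|\le C|V|^44^{-k},\qquad\|T_{\Lambda\setminus\Lambda_0}^{-1}\|\le C^k|V|^2.$$

We may assume $\Delta\le n$, so $|V|$ is polynomial in $n\le1/\varepsilon$. Choosing $k$ as a large enough multiple of $\log(1/\varepsilon)$ gives U1, U2 and U3.

For the second claim, keep the same teeth, hooks and value of $H$. Hypothesis H2 was used only to obtain (2). Once the teeth were selected, H1 was used only for finitely many sets: the hooks with their teeth, the fixed paths and the wires of length $2$. Both (2) and the invertibility of these matrices persist under small changes of the coefficients. ∎

**Theorem 4.2.** *Let $f$ and $m$ be stencils with $m>0$, and suppose that $f/m$ is not a function of a single linear form. Let $I=(\min f/m,\max f/m)$. Then $f-\sigma m$ is universal for every $\sigma\in I$ outside a countable, relatively closed set. This set contains only numbers algebraic over the field generated by the coefficients of $f$ and $m$. For real $\sigma\notin I$, the stencil is not universal.*

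*Proof.* If $\sigma$ satisfies (1), then H1 and H2 hold by Section 2, and $\mathcal S$ is constant near $\sigma$. By Theorem 4.1, the stencil is universal on a neighbourhood of $\sigma$. The complement in $I$ of the union of these neighbourhoods has the stated properties. For $\sigma\notin I$, the symbol does not change sign. ∎

### 4.3 Optimality of the Size

**Theorem 4.3.** *Let $g$ be any stencil, $n\ge2$ and $0<\varepsilon\le1/n$. Suppose that every real symmetric $n\times n$ matrix with entries in $[-1,1]$ is within $\varepsilon$ of some $\operatorname{Sch}(\Lambda,\Lambda_0)$ with $|\Lambda|\le N$. Then $N\ge C^{-1}n^2\log(1/\varepsilon)$.*

*Proof.* Up to a permutation, $T_\Lambda$ is determined by the connected components of $\Lambda$ modulo translations. A component with $j$ points is described by a walk of fewer than $2j$ steps in $\mathcal S$ around a spanning tree. Hence there are at most $C^N$ such matrices. For each of them there are at most $2^Nn^n$ choices of the ordered set $\Lambda_0$.

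Each Schur complement is within $\varepsilon$ of a fraction at most $\varepsilon^{n(n+1)/2}$ of the cube of matrices $M$. Since $n^n\le\varepsilon^{-n}$, we obtain $(2C)^N\ge\varepsilon^{-n(n-1)/2}$. ∎

### 4.4 Effects on the Solvers

Consider algorithms that receive a matrix $A$ of order $N$, a vector $b$ and a number $\kappa\ge\max(2,N,\|A^{-1}\|)$. They must return $A^{-1}b$ with error at most $\|b\|/\kappa$. We say that a class of matrices with bounded entries can be *solved with exponent* $\alpha\ge1$ if some algorithm does so at cost $O(N^\alpha\log^C\kappa)$.

**Corollary 4.1.** *Let $g$ be a universal stencil of rank $r$. Suppose that the matrices $T_\Lambda(g)$, for all finite $\Lambda$, can be solved with exponent $\alpha$. Then:*

- *all real matrices with entries in $[-1,1]$ can be solved with exponent $2\alpha$;*
- *those with a bounded number of nonzero entries in each row and column can be solved with exponent $\alpha r/(r-1)$.*

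*Proof.* Given $A$ and $\kappa$, apply universality with

$$M=\begin{pmatrix}0&A\\A^T&0\end{pmatrix},\qquad\varepsilon=\frac1{4\kappa^3}.$$

The matrix $S=\operatorname{Sch}(\Lambda,\Lambda_0)$ satisfies $\|S^{-1}\|\le2\kappa$ and $\|S^{-1}-M^{-1}\|\le1/(2\kappa)$. By S1 and U1, $\|T_\Lambda^{-1}\|\le\kappa^C$.

Solve the system with matrix $T_\Lambda$ whose right-hand side is $(b,0)$ on $\Lambda_0$ and zero elsewhere. As parameter, use a large enough fixed power of $\kappa$. On $\Lambda_0$, the result is within $\|b\|/\kappa$ of $M^{-1}(b,0)=(0,A^{-1}b)$. The costs follow from U2 and U3. ∎

In particular, a nearly linear solver for one universal stencil would solve dense systems in nearly the time needed to read them.

The same obstruction applies to spectral computations. On a fixed domain, the theory of [5] counts the eigenvalues below a threshold up to $o(|\Lambda|)$. On arbitrary domains, the exact count contains the inertia problem for dense matrices.

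**Corollary 4.2.** *Let $g$ be universal. Suppose that $\operatorname{neg}(T_\Lambda)$ can be computed at cost $O(|\Lambda|^\alpha\log^C\kappa)$, with $\alpha\ge 1$ and $\kappa$ as above. Then $\operatorname{neg}(M)$ can be computed at cost $O(n^{2\alpha}\log^C\kappa)$ for all real symmetric $n\times n$ matrices $M$ with entries in $[-1,1]$ and $\kappa\ge\max(2,n,\|M^{-1}\|)$, provided $g$ is one of the stencils of Theorem 4.1.*

*Proof.* Use the construction of Theorem 4.1 with $\varepsilon=1/(2\kappa)$. The perturbations change neither the inertia of $M$ nor that of $K_0$. By S1,

$$\operatorname{neg}(T_\Lambda)=\operatorname{neg}(T_{\Lambda\setminus V})+\frac{|V|-n}2+\operatorname{neg}(M).$$

The first term on the right is computed by symmetric elimination with pivoting, on $O(n^2)$ blocks of size $O(\log\kappa)$. ∎

## 5 Shortley-Weller Approximation

Consider the problem $-\Delta u-k_0^2u=b$ with Dirichlet conditions on a planar domain $\Omega$. Given a finite set $\Lambda$ of grid points, let $\Omega$ be the union of small closed squares centred at these points and of thin closed rhombi along the grid edges issuing from them. This set is Peano-Jordan measurable, its interior grid points are exactly $\Lambda$, and no arm of the Shortley-Weller scheme is shortened. The matrix of the scheme is therefore $h^{-2}T_\Lambda(g)$, with

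$$g(\theta)=4-\sigma-2\cos\theta_1-2\cos\theta_2,\qquad\sigma=(k_0h)^2.$$

For this stencil the responses can be computed explicitly, and the condition on $\sigma$ can be weakened.

**Theorem 5.1.** *The five-point stencil is universal for every $\sigma\in(0,8)$ that is not an algebraic integer. In particular, it is universal for every non-integer rational $\sigma\in(0,8)$.*

*Proof.* Put $\lambda=4-\sigma$. The matrix $\lambda I-T_\Gamma$ is an adjacency matrix, so its eigenvalues are algebraic integers. This proves H1.

For H2, take $a_1=e_1$, $a_2=e_2$ and $v=(1,1)$. Let $W\ge2$ be the least integer with $4\cos(\pi/(W+1))>|\lambda|$. For $L\equiv W\pmod 2$, consider

$$\Gamma_L=\{(x,y)\in\mathbb Z^2:\ 1\le x-y\le W,\ 1\le x+y\le L\}.$$

Since $\ell(e_1)>|\ell(e_2)|$, the functional $\ell$ is largest at the corner where $x-y=W$ and $x+y=L$. After translation, these sets are teeth lying along $-\mathbb R_+v$.

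Let $P_j$ be the adjacency matrix of a path with $j$ vertices. In the coordinates $(x-y,x+y)$, the adjacency matrix of $\Gamma_L$ is a direct summand of $P_W\otimes P_L$. Diagonalizing $P_W$ gives

$$\rho(\Gamma_L)=\sum_{j=1}^Ww_j\big[(\lambda I-\mu_jP_L)^{-1}\big]_{LL},\qquad\mu_j=2\cos\frac{j\pi}{W+1},\quad w_j=\frac2{W+1}\sin^2\frac{j\pi}{W+1}.$$

For $1<j<W$, the minimality of $W$ gives
$$2|\mu_j|\le4\cos\frac{2\pi}{W+1}<4\cos\frac\pi W\le|\lambda|,$$
so these terms converge as $L\to\infty$.

Write $\lambda=2\mu_1\cos\phi$ with $0<\phi<\pi$. The terms $j=1$ and $j=W$ add up to

$$\frac{2w_1}{\mu_1}\cdot\frac{\sin L\phi}{\sin(L+1)\phi}=\frac{2w_1}{\mu_1}\big(\cos\phi-\sin\phi\,\cot(L+1)\phi\big).$$

If $\phi/\pi$ were rational, $\lambda=\mu_1\cdot2\cos\phi$ would be an algebraic integer. So $\phi/\pi$ is irrational, and every tail of the last sequence is dense in $\mathbb R$. This proves H2, and Theorem 4.1 applies. ∎

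**Remark 5.1.** The seven-point stencil in three dimensions has rank $3$ and rational coefficients. By Theorem 4.2, it is universal for every transcendental $\sigma\in(0,12)$. For these values, a solver with exponent $\alpha$ on all domains gives the exponent $3\alpha/2$ for all bounded-degree sparse systems.

## 6 $P_1$ Method

Consider the same equation on the uniform triangulation used in [5], and let $\Lambda$ be the set of free nodes. The $P_1$ matrix is $T_\Lambda(f-\sigma m)$, where

$$f=4-2\cos\theta_1-2\cos\theta_2,\qquad m=\frac12+\frac{\cos\theta_1+\cos\theta_2+\cos(\theta_1-\theta_2)}6\ \ge\ \frac14 .$$

**Corollary 6.1.** *The $P_1$ stencil is universal for every transcendental $\sigma\in(0,24)$. In particular, it is universal whenever the number $G=2\pi/(k_0h)$ of points per wavelength is rational and at least $2$.*

*Proof.* The coefficients of $f$ and $m$ are rational. The quotient $f/m$ has an isolated zero, so it is not a function of a single linear form. It takes the value $24$ at $(\pi,\pi)$, so Theorem 4.2 gives the first claim. For the second, $\sigma=4\pi^2/G^2$ is transcendental and at most $\pi^2$. ∎

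## 7 Future Work

We have shown that, at generic frequencies inside the range of the symbol, the choice of the domain encodes arbitrary symmetric matrices with an optimal number of points. We do not know what happens at the remaining countably many values in Theorem 4.2. Some of them require a weaker notion of universality. For example, the five-point matrices with $\sigma=4$ are bipartite with zero diagonal, and so are their Schur complements.

The proofs use real scalar stencils. Block symbols, which arise from systems and from high-order elements, would require a replacement for Lemma 3.1. Nonnegative symbols that vanish on a hypersurface cannot be universal in our sense, and their worst-case cost is not addressed here. Finally, our domains have many holes and thin channels. It would be useful to know which geometric conditions on the domain are enough for a nearly linear solver at a fixed number of points per wavelength.

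## References

[1] N. Alon, F. R. K. Chung, R. L. Graham. Routing permutations on graphs via matchings. *SIAM J. Discrete Math.* 7 (1994).

[2] N. Alon, R. Yuster. Matrix sparsification and nested dissection over arbitrary fields. *J. ACM* 60 (2013).

[3] D. Appelö, J. W. Banks, W. D. Henshaw, D. W. Schwendeman. An optimal O(N) Helmholtz solver for complex geometry using WaveHoltz and overset grids. arXiv:2504.03074.

[4] Y. Augenstein. Maxwell's equations are universal for sparse linear algebra. arXiv:2610.38913.

[5] G. Barbarino. A systematic approach to reduced GLT. *BIT Numer. Math.* 62 (2022).

[6] I. Bezáková, A. Galanis, L. A. Goldberg, D. Štefankovič. Inapproximability of the independent set polynomial in the complex plane. *SIAM J. Comput.* 49 (2020).

[7] S. V. Breimesser, D. B. Pearson. Asymptotic value distribution for solutions of the Schrödinger equation. *Math. Phys. Anal. Geom.* 3 (2000).

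[8] A. M. Childs. Universal computation by quantum walk. *Phys. Rev. Lett.* 102 (2009).

[9] C. Garoni, S. Serra-Capizzano. *Generalized Locally Toeplitz Sequences: Theory and Applications*, Vol. II. Springer, 2018.

[10] A. George. Nested dissection of a regular finite element mesh. *SIAM J. Numer. Anal.* 10 (1973).

[11] J. A. Kelner. Solving linear systems in $\widetilde O(mn\log\frac\kappa\epsilon)$ bit operations. arXiv:2609.38101.

[12] A. N. Kolmogorov, Ya. M. Barzdin. On the realization of networks in three-dimensional space. *Problemy Kibernetiki* 19 (1967).

[13] R. Kyng, P. Zhang. Hardness results for structured linear systems. *Proc. FOCS* (2017). arXiv:1705.02944.

[14] R. J. Lipton, D. J. Rose, R. E. Tarjan. Generalized nested dissection. *SIAM J. Numer. Anal.* 16 (1979).

[15] G. W. Milton, P. Seppecher. Realizable response matrices of multi-terminal electrical, acoustic and elastodynamic networks at a given frequency. *Proc. R. Soc. A* 464 (2008).

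[16] S. Serra-Capizzano, E. Tyrtyshnikov. Any circulant-like preconditioner for multilevel matrices is not superlinear. *SIAM J. Matrix Anal. Appl.* 21 (1999).

[17] D. A. Spielman, S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.* 35 (2014).

[18] P. Tilli. A note on the spectral distribution of Toeplitz matrices. *Linear Multilinear Algebra* 45 (1998).
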